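# Finitary Reconstruction of Measure Preserving Transformations: Necessary and Sufficient Conditions for Dominated Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown measure preserving transformation $T$ of a complete separable metric space is to be estimated, in the weak topology, from initial segments of a reconstruction sequence, such as a generic trajectory. Adams and Nobel gave a scheme that succeeds for every $T$ and every reconstruction sequence, provided that the invariant measure has density between known bounds $1/M$ and $M$ relative to a known non-atomic measure $\lambda$. This paper determines exactly which families of measures absolutely continuous with respect to $\lambda$ admit such a scheme. The upper bound is replaced by a local condition of uniform integrability type. The lower bound is replaced by a condition on the regions of small positive density along finite chains of measures.

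It follows that the invariant measure may be carried by an unknown Borel set of arbitrarily small positive measure, as long as the positive values of its density have ratios bounded by a known constant. It is also shown that chains of unbounded length cannot be omitted from the criterion.

## 1 Introduction

Let $(X,d)$ be a complete separable metric space with Borel sets $\mathcal B$, and let $T:X\to X$ be a Borel map preserving a probability measure $\mu$. Borel maps $R_n$ converge to $T$ in the *weak topology* if $\mu(R_n^{-1}A\,\Delta\,T^{-1}A)\to0$ for each $A\in\mathcal B$. The problem of finitary reconstruction is to produce such maps when $R_n$ may depend only on the first $n$ points of an orbit.

Adams and Nobel [2] solved this problem when $\mu$ belongs to
$$\mathcal D(\lambda,M)=\{\mu:\ 1/M\le d\mu/d\lambda\le M\},$$
where the non-atomic probability measure $\lambda$ and the constant $M$ are known. In particular, their hypothesis fixes the null sets of $\mu$ in advance. It does not cover an orbit of a volume preserving map that fills an unknown invariant region, and it leaves open how far either bound can be relaxed. We characterize here the families of measures dominated by $\lambda$ for which the conclusion of their theorem holds.

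### 1.1 Statement of Principal Result

Replacing $d$ by $\min(d,1)$, assume that $d\le1$. The following notion is taken from [2].

**Definition:** A sequence $x_1,x_2,\ldots$ in $X$ is a *reconstruction sequence* for $(\mu,T)$ if
$$\frac1n\sum_{i=1}^n I\{x_i\in U,\ x_{i+1}\in V\}\to\mu(U\cap T^{-1}V)\tag{1}$$
whenever $U,V\in\mathcal B$ have $\mu$-null boundaries.

If $T$ is ergodic, almost every trajectory has this property. A *scheme* is a sequence of Borel maps $T_n:X^{n+1}\to X$, and its estimates are $\hat T_n=T_n(\cdot\,;x_1,\ldots,x_n)$. Call a family $\mathcal M$ of probability measures *reconstructible* if a single scheme gives $\hat T_n\to T$ in the weak topology for every $\mu\in\mathcal M$, every $\mu$-preserving $T$, and every reconstruction sequence for $(\mu,T)$. Theorem 1 of [2] says that $\mathcal D(\lambda,M)$ is reconstructible.

Fix a non-atomic probability measure $\lambda$. For $\nu\ll\lambda$ let $h_\nu$ be a Borel version of $d\nu/d\lambda$, and let $E_\nu=\{h_\nu>0\}$. Weak convergence of probability measures is metrized by
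$$W(\nu,\nu')=\sup\Big\{\int f\,d\nu-\int f\,d\nu':\ f\text{ is 1-Lipschitz}\Big\}.$$

**Definition:** A *chain* is a finite sequence $(\nu_0,\ldots,\nu_m)$ of measures. A *tolerance* is a function $r$ assigning a positive number to each chain. A chain is *$r$-fine* if
$$W(\nu_l,\nu_j)<r(\nu_0,\ldots,\nu_j)\qquad\text{for }0\le j<l\le m.$$

Thus each member of a fine chain confines its successors to a small neighborhood of itself. The next two conditions take the place of the upper and lower bounds on the density.

**(U)** For every $\mu\in\mathcal M$ and $\epsilon>0$ there is a $\delta>0$ such that $\mu(E_\nu)\,\nu(A)\le\epsilon$ whenever $\nu\in\mathcal M$, $W(\nu,\mu)<\delta$ and $\lambda(A)<\delta$.

**(L)** For every $\mu\in\mathcal M$ and $\epsilon>0$ there are a number $t>0$ and a tolerance $r$ such that
$$\mu\Big(\bigcup_{j=0}^m\{0<h_{\nu_j}<t\}\Big)\le\epsilon$$
for every $m$ and every $r$-fine chain $(\nu_0,\ldots,\nu_m)$ in $\mathcal M$ with $\nu_0=\mu$.

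**Theorem 1** *Let $\mathcal M$ be any family of probability measures absolutely continuous with respect to the non-atomic probability measure $\lambda$. Then $\mathcal M$ is reconstructible if and only if it satisfies (U) and (L). Both conditions remain necessary if consistency on all reconstruction sequences is required only for transformations isomorphic to irrational rotations.*

The family $\mathcal D(\lambda,M)$ satisfies (U) with $\delta=\epsilon/M$ and (L) with $t=1/M$, so the theorem of [2] is a special case. The first corollary removes the need to know where the invariant measure lives.

**Corollary 1** *Let $m$ be a non-atomic, locally finite Borel measure on $X$, and let $M\ge1$. Consider all probability measures having an $m$-density with values in $\{0\}\cup[c,Mc]$, where $c>0$ may depend on the measure. This family is reconstructible.*

For example, let $T$ be any volume preserving Borel map of $\mathbb R^k$, and let $E$ be an invariant set of finite positive volume on which $T$ is ergodic. A single scheme, independent of $T$ and $E$, recovers $T$ on $E$ from almost every trajectory starting in $E$.

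When all the measures have the same null sets, the criterion reduces to contiguity in the sense of Le Cam [7].

**Corollary 2** *Suppose that every member of $\mathcal M$ is equivalent to $\lambda$. Then $\mathcal M$ is reconstructible if and only if, whenever $\nu_k,\mu\in\mathcal M$, $\nu_k\to\mu$ weakly and $A_k\in\mathcal B$, the relations $\nu_k(A_k)\to0$ and $\mu(A_k)\to0$ are equivalent.*

For families defined by an integral constraint the answer is explicit.

**Corollary 3** *Let $\Psi:[0,\infty)\to[0,\infty]$ be a Borel function vanishing on $[1/2,2]$. The family of probability measures $\nu\ll\lambda$ with $\int\Psi(h_\nu)\,d\lambda\le1$ is reconstructible if and only if $\Psi(s)/s\to\infty$ as $s\to\infty$ and at least one of the following holds:*

*(a) $\Psi=\infty$ on some interval $(0,c)$;*

*(b) $\Psi(0)=\infty$, and $\Psi(s)\to\infty$ as $s\downarrow0$.*

To see the role of chains, take $\Psi(s)=1/s$ on $(0,1/2)$ and $\Psi=\infty$ on $(2,\infty)$. Every density in the family is at most 2 and satisfies $\lambda\{0<h<t\}\le t$ for $t\le1/2$. Hence (U) holds, and (L) holds for chains of any fixed length. Nevertheless the family is reconstructible when $\Psi(0)=\infty$, and is not when $\Psi(0)=0$.

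**Remarks:** Necessity refers to consistency on every reconstruction sequence, as in [2]. It is not claimed for the weaker requirement of consistency on almost every trajectory. Undominated families are not treated, and the scheme below is not claimed to be computable.

The closest earlier result is that of [2]. Related estimates of maps and functions are given by Nobel [12] and by Nobel and Adams [13]. Density and regression estimation from individual sequences, under variation constraints on the target, were studied by Nobel, Morvai and Kulkarni [14] and by Morvai, Kulkarni and Nobel [10]. Adams and Nobel [1] and Nobel [11] showed that there are no universally consistent density or regression estimates for ergodic processes. Ornstein and Weiss [15] obtained $\bar d$-consistent estimates of Bernoulli processes. The survey [8] describes further work on inference for dynamical systems.

Several ideas below have known antecedents. The requirement that fine estimates stay close to coarse ones comes from [2]. The successive covers in Section 3 follow the pattern of Michael's selection theorem [9]. Lemma 4 adapts the locking sequence argument of Blum and Blum [4], and the splicing of sequences is a standard device in negative results on individual sequences.

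### 1.2 Summary

Section 2 shows how a transformation can be followed along a fine chain while the set carrying the invariant measure changes. Section 3 uses this to build the scheme. Necessity is proved in Section 4, and the corollaries are derived in Section 5.

## 2 Following a Chain of Systems

Assume that $\mathcal M$ is non-empty. A *system* is a pair $(\nu,T)$ in which $\nu\in\mathcal M$ and $T$ preserves $\nu$. We identify it with the law $\gamma$ of $(u,Tu)$ under $\nu$. This law determines $T$ almost everywhere, and a version of $T$ is fixed for each $\gamma$.

Give $X^2$ the average of the two coordinate metrics, and define $W$ there as before. The set $\mathcal G$ of systems is a separable metric space under $W$, and $W(\nu,\nu')\le W(\gamma,\gamma')$.

For a word $w=x_1^n=(x_1,\ldots,x_n)$ with $n\ge2$, let $e(w)$ be the empirical distribution of the $n-1$ pairs $(x_i,x_{i+1})$. Weak convergence on $X^2$ is equivalent to convergence on products of continuity sets of the marginals [3, Theorem 2.8]. Thus (1) says precisely that $e(x_1^n)\to\gamma$.

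Two further standard facts will be used. By the Kantorovich–Rubinstein theorem, finite measures of equal mass on $X$ have a coupling $\Pi$ for which $\int d\,d\Pi$ equals their $W$-distance [5, Section 11.8]. By the isomorphism theorem [6, Theorem 17.41], a finite non-atomic Borel measure on $X$ can be carried by a Borel map onto any Borel measure of the same mass.

### 2.1 Two Lemmas

**Lemma 1** *Let $\gamma=(\nu,T)\in\mathcal G$ and $\eta>0$. There are a set $K$ with $\lambda(K^c)\le\eta$ and a number $\rho>0$ such that*
$$\int_K\big(d(Tu,T'u)+I\{u\notin E_\nu\}\big)\,d\nu'(u)\le\eta$$
*for every $\gamma'=(\nu',T')\in\mathcal G$ with $W(\gamma,\gamma')\le\rho$.*

**Proof:** By Lusin's theorem, choose a compact $K$ with $\lambda(K^c)\le\eta$ on which $T$ and the indicator of $E_\nu$ are continuous. The function
$$f(u,v)=I\{u\in K\}\big(d(Tu,v)+I\{u\notin E_\nu\}\big)$$
is bounded and upper semicontinuous, and $\int f\,d\gamma=0$. By the portmanteau theorem, $\int f\,d\gamma'\le\eta$ for $\gamma'$ near $\gamma$. $\Box$

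The next lemma changes a map so that it agrees with $T'$ on a given set. It also moves the remaining values slightly, so that the image measure stays under control.

**Lemma 2** *Let $\omega$ be a non-atomic measure and $R$ a Borel map with $R_*\omega\le\nu$, where $\nu$ is a probability measure. Let $(\nu',T')$ be a system, and let $E\in\mathcal B$ satisfy $\omega|_E\le\nu'$. For each $\eta>0$ there is a Borel map $R'$ such that $R'=T'$ on $E$, $R'_*\omega\le\nu'$, and*
$$\int d(R,R')\,d\omega\le W(\nu,\nu')+2\int_E d(R,T')\,d\omega+\eta .$$

**Proof:** Put $\omega_1=\omega|_E$ and $\omega_2=\omega|_{E^c}$, and define
$$\sigma=\nu-R_*\omega_1,\qquad \sigma'=\nu'-T'_*\omega_1 .$$
Then $\sigma\ge R_*\omega_2$, and $\sigma'\ge0$ because $T'$ preserves $\nu'$. These measures have equal mass. Testing against Lipschitz functions gives
$$W(\sigma,\sigma')\le b:=W(\nu,\nu')+\int d(R,T')\,d\omega_1 .$$
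Take a coupling of $\sigma$ and $\sigma'$ of cost at most $b$, and multiply it by the density $d(R_*\omega_2)/d\sigma\le1$ in the first variable. The resulting measure $\Pi$ has first marginal $R_*\omega_2$, second marginal at most $\sigma'$, and cost at most $b$.

Partition $X$ into countably many Borel cells $C$ of diameter at most $\eta/2$. On $R^{-1}C\setminus E$, let $R'$ carry the restriction of $\omega_2$ onto $\Pi(C\times\cdot\,)$, which has the same mass. Comparing points of $C$ with one fixed point of $C$ gives $\int d(R,R')\,d\omega_2\le b+\eta$. Finally set $R'=T'$ on $E$. Then $R'_*\omega\le T'_*\omega_1+\sigma'=\nu'$, and the stated bound follows. $\Box$

### 2.2 The Tracking Construction

For a chain of systems $\gamma_l=(\nu_l,T_l)$, write $h_l=h_{\nu_l}$ and $E_l=E_{\nu_l}$.

**Proposition 1** *Assume (U) and (L). Let $\gamma_0\in\mathcal G$ and $\epsilon>0$. There is a tolerance $r$ such that each $r$-fine chain $s$ in $\mathcal G$ starting at $\gamma_0$ can be assigned a Borel set $G_s$, a Borel map $R_s$ and a number $\delta_s>0$ with the following properties. If $s'=(\gamma_0,\ldots,\gamma_n)$ is $r$-fine and $s=(\gamma_0,\ldots,\gamma_m)$ with $m\le n$, then*

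*(i) $\lambda(E_0\setminus G_{s'})\le\epsilon$;*

*(ii) $\int_{G_{s'}\cap E_m}d(R_{s'},T_m)\,d\lambda\le\epsilon2^{-m}$;*

*(iii) $\lambda(G_{s'}\cap R_{s'}^{-1}A)\le\epsilon2^{-m}$ whenever $\lambda(A)<\delta_s$.*

**Proof:** Let $a=\epsilon/4$ and $a_l=a2^{-l-1}$. Since $\lambda|_{E_0}\ll\nu_0$, condition (L) gives $t\in(0,1]$ and a tolerance $r^0$ such that
$$\lambda\Big(E_0\cap\bigcup_l\{0<h_l<t\}\Big)\le a\tag{2}$$
for every $r^0$-fine chain of measures in $\mathcal M$ starting at $\nu_0$.

For $s=(\gamma_0,\ldots,\gamma_l)$ choose positive numbers $r(s)\le\min\{r^0(\nu_0,\ldots,\nu_l),\,ta_l\}$ and $\delta'_s$ so that every system $(\nu',T')$ within $r(s)$ of $\gamma_l$ satisfies
$$\int_{\{h_{\nu'}\ge t\}}\big(d(T_lu,T'u)+I\{u\notin E_l\}\big)\,d\lambda(u)\le a_l\tag{3}$$
and
$$\nu_l(E_{\nu'})\,\nu'(A)\le t^2a\,a_l\qquad\text{if }\lambda(A)<\delta'_s.\tag{4}$$
Inequality (3) follows from Lemma 1 with $\eta=ta_l/3$, since its left side is at most $2\eta+\eta/t$. Inequality (4) follows from (U).

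Given an $r$-fine chain, put $L_l=\{h_l\ge t\}$. We define decreasing sets $G_l$, maps $R_l$ and measures $\kappa_l$, depending only on $\gamma_0,\ldots,\gamma_l$, such that
$$G_l\cap E_l\subseteq L_l,\qquad R_l=T_l\text{ on }G_l\cap E_l,\qquad t\,(R_l)_*(\lambda|_{G_l})\le\kappa_l.\tag{5}$$
Begin with $G_0=L_0$, $R_0=T_0$ and $\kappa_0=\nu_0$. At step $l+1$ let
$$G=G_l\setminus\big(\{0<h_{l+1}<t\}\cup(L_{l+1}\setminus E_l)\big).$$
Then
$$G\cap E_{l+1}\subseteq L_{l+1}\cap G_l\cap E_l.\tag{6}$$

*Case 1: $\lambda(G\cap E_{l+1})<a$.* Set $G_{l+1}=G\setminus E_{l+1}$, $R_{l+1}=R_l$ and $\kappa_{l+1}=\kappa_l$. Clearly (5) is preserved. By (6), at every later step the set $G$ is disjoint from the new set $E$. So Case 1 persists, and the removal of $G\cap E$ costs nothing after its first occurrence.

*Case 2: $\lambda(G\cap E_{l+1})\ge a$.* Case 1 has not yet occurred, so $\kappa_l=\nu_l$. Set $G_{l+1}=G$ and $\kappa_{l+1}=\nu_{l+1}$. Obtain $R_{l+1}$ from Lemma 2, applied to $\omega=t\lambda|_G$, $R=R_l$, the system $\gamma_{l+1}$, $E=E_{l+1}$ and $\eta=ta_l$. The hypotheses of the lemma follow from (5) and (6), and its conclusion preserves (5).

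In both cases
$$\int_{G_{l+1}}d(R_l,R_{l+1})\,d\lambda\le4a_l.\tag{7}$$
In Case 2 this uses $W(\nu_l,\nu_{l+1})\le ta_l$, inequality (3), and the fact that $R_l=T_l$ on $G\cap E_{l+1}$.

For $s=(\gamma_0,\ldots,\gamma_m)$ define $G_s=G_m$ and $R_s=R_m$. Choose $\delta_s\le\delta'_s$ so that $\lambda(A)<\delta_s$ implies $\kappa_m(A)\le ta_m$.

Points are removed from $E_0$ for three reasons. Those of small positive density have total measure at most $a$, by (2). The sets $L_{l+1}\setminus E_l$ have total measure at most $\sum a_l=a$, by (3). The first occurrence of Case 1 removes less than $a$. This proves (i).

On $G_n\cap E_m$ one has $R_m=T_m$. Summing (7) over $l\ge m$ proves (ii).

By (5), to prove (iii) it suffices to show that $\kappa_n(A)\le ta_m$ when $\lambda(A)<\delta_s$. This is clear if $\kappa_n=\kappa_m$. Otherwise $\kappa_n=\nu_l$ for some $l>m$ at which Case 2 occurred. By (6) and (5), $G_l\cap E_l\subseteq G_m\cap E_m\subseteq L_m$. Hence $\nu_m(E_l)\ge ta$, and (4), applied to $s$, gives $\nu_l(A)\le ta_m$. $\Box$

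## 3 Proof of Theorem 1: Sufficiency

Assume (U) and (L). For $\gamma\in\mathcal G$ and $i\ge1$, apply Proposition 1 with starting point $\gamma$ and $\epsilon=4^{-i}$. Call the resulting tolerance $r_{\gamma,i}$.

### 3.1 The Scheme

To each chain $s=(\gamma_1,\ldots,\gamma_j)$ in $\mathcal G$ assign, by recursion on $j$, a radius $\rho(s)>0$ such that

(a) $2\rho(s)\le r_{\gamma_i,i}(\gamma_i,\ldots,\gamma_j)$ for $1\le i\le j$;

(b) $\rho(s)\le\frac12\rho(\gamma_1,\ldots,\gamma_{j-1})$ if $j>1$;

(c) Lemma 1 holds for $\gamma_j$ and $\eta=2^{-j}$ with radius $\rho(s)$.

Let $U_s$ and $F_s$ be the open and closed balls in $\mathcal G$ with center $\gamma_j$ and radius $\rho(s)$. For the empty chain let both be $\mathcal G$.

Build a countable tree of chains, rooted at the empty chain, as follows. Given a node $s$, the balls $U_{s\gamma}$ with $\gamma\in F_s$ cover $F_s$. Choose and enumerate a countable subcover, and take the corresponding chains $s\gamma$ as the children of $s$.

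If $(\gamma_1,\ldots,\gamma_n)$ is a node, then (b) gives $W(\gamma_l,\gamma_j)<2\rho(\gamma_1,\ldots,\gamma_j)$ for $l>j$. By (a), each tail $(\gamma_i,\ldots,\gamma_n)$ is therefore $r_{\gamma_i,i}$-fine. Let $G^{(i)}$ and $R^{(i)}$ be the set and map assigned to this tail by Proposition 1. The *map of the node* sends $u$ to $R^{(i)}u$, where $i$ is the least index with $u\in G^{(i)}$. It fixes $u$ if there is no such index.

Each $\gamma\in\mathcal G$ determines a path $s_1(\gamma),s_2(\gamma),\ldots$ in the tree: at each step, pass to the first child whose open ball contains $\gamma$.

**Definition:** Fix a dense sequence in $\mathcal G$. Given $x_1^n$ with $n\ge2$, let $\hat\gamma_n$ be its first member such that
$$W(\hat\gamma_n,e(x_1^n))<\inf_{\gamma\in\mathcal G}W(\gamma,e(x_1^n))+1/n.$$
The estimate $\hat T_n$ is the map of the node $s_n(\hat\gamma_n)$. Let $\hat T_1$ be the identity.

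As $\hat\gamma_n$ is a Borel function of $x_1^n$ with countable range, this defines a scheme.

### 3.2 Consistency

Let $x_1,x_2,\ldots$ be a reconstruction sequence for $\gamma=(\mu,T)\in\mathcal G$. Then $\hat\gamma_n\to\gamma$. It suffices to show that every subsequence of the estimates has a further subsequence converging weakly to $T$.

**Claim 1:** Every subsequence has a further subsequence along which, for each $J$, the node $s_J(\hat\gamma_n)$ is eventually equal to a fixed node $s_J$ with $\gamma\in F_{s_J}$.

**Proof:** Suppose this has been arranged at level $J\ge0$, level zero being the root. Some child of $s_J$ has an open ball containing $\gamma$, and hence containing $\hat\gamma_n$ for large $n$. The index of the child selected by $\hat\gamma_n$ is therefore eventually bounded. Pass to a subsequence on which this child is a fixed node $s_{J+1}$. Since $\hat\gamma_n\in U_{s_{J+1}}$, the limit $\gamma$ lies in $F_{s_{J+1}}$. A diagonal argument completes the proof. $\Box$

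Work along such a subsequence. Put
$$\eta_J=2^{-J}+\sup\Big\{\int f\,d\mu:\ 0\le f\le1,\ \int f\,d\lambda\le2^{-J}\Big\}.$$
Since $\mu\ll\lambda$, these numbers tend to zero.

**Claim 2:** For each $J$ there is a $\delta_J>0$ such that, for all large $n$,
$$\int d(\hat T_n,T)\,d\mu\le4\eta_J,\qquad\text{and}\qquad\mu(\hat T_n^{-1}A)\le3\eta_J\ \text{ whenever }\lambda(A)<\delta_J.$$

**Proof:** Write $s_J=(\gamma_1,\ldots,\gamma_J)$. Let $\delta_J$ be the least of the numbers assigned by Proposition 1 to the tails $(\gamma_i,\ldots,\gamma_J)$. For large $n$ the node defining $\hat T_n$ extends $s_J$. Using the sets of that node, put $H=G^{(1)}\cup\cdots\cup G^{(J)}$.

At each point of $H$, the estimate agrees with some $R^{(i)}$, $i\le J$, for which the point lies in $G^{(i)}$. Since $\sum_{i\le J}4^{-i}2^{-(J-i)}\le2^{-J}$, Proposition 1 gives
$$\lambda(E_J\setminus H)\le2^{-J},\qquad\int_{H\cap E_J}d(\hat T_n,T_J)\,d\lambda\le2^{-J},\qquad\lambda(H\cap\hat T_n^{-1}A)\le2^{-J},$$
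the last whenever $\lambda(A)<\delta_J$. The same three quantities, computed with $\mu$ in place of $\lambda$, are at most $\eta_J$.

As $\gamma\in F_{s_J}$, property (c) gives $\mu(E_J^c)\le\eta_J$ and $\int d(T_J,T)\,d\mu\le\eta_J$. In particular $\mu((H\cap E_J)^c)\le2\eta_J$, and both assertions follow. $\Box$

By Claim 2, $\hat T_n\to T$ in $\mu$-measure. Let $C\in\mathcal B$ and fix $J$. The sets with $\lambda$-null boundary form an algebra generating $\mathcal B$, so one of them, $C'$, satisfies $\lambda(C\Delta C')<\min(\delta_J,2^{-J})$. Since $\mu(T^{-1}\partial C')=0$, convergence in measure implies $\mu(\hat T_n^{-1}C'\,\Delta\,T^{-1}C')\to0$. Consequently
$$\limsup_n\mu(\hat T_n^{-1}C\,\Delta\,T^{-1}C)\le\limsup_n\mu(\hat T_n^{-1}(C\Delta C'))+\mu(C\Delta C')\le4\eta_J.$$
Letting $J\to\infty$ proves sufficiency. $\Box$

## 4 Proof of Theorem 1: Necessity

The argument shows that a consistent scheme can be made to retain what it has learned about each member of a fine chain. If (U) or (L) fails, its estimates must then carry a large set into a very small one.

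### 4.1 A Family of Rotations

**Lemma 3** *For probability measures $\nu\ll\lambda$ and $\theta\in\mathbb R/\mathbb Z$ there are $\nu$-preserving maps $T_{\nu,\theta}$, with $T_{\nu,\theta}u$ jointly Borel in $(\theta,u)$, such that*

*(i) $T_{\nu,\theta}$ is isomorphic to rotation by $\theta$, and $T_{\nu,-\theta}$ is its inverse $\nu$-almost everywhere;*

*(ii) for each $u$, the point $T_{\nu,\theta}u$ has law $\nu$ when $\theta$ is uniformly distributed;*

*(iii) the pair laws $\gamma_{\nu,\theta}$ satisfy $\sup_\theta W(\gamma_{\nu',\theta},\gamma_{\nu,\theta})\to0$ as $\nu'\to\nu$ weakly.*

**Proof:** Let $O_1,O_2,\ldots$ be a base of open sets with $\lambda$-null boundaries, and put $\iota(u)=\sum_i2\cdot3^{-i}I\{u\in O_i\}$. The map $\iota$ is Borel, injective and $\lambda$-almost everywhere continuous. Its image is Borel [6, Theorem 15.1], and its inverse is continuous on that image.

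Let $F_\nu$ and $q_\nu$ be the distribution and quantile functions of the non-atomic measure $\iota_*\nu$. Put $\xi_\nu=\iota^{-1}\circ q_\nu$, extended by a constant on the null set where this is undefined. Then $\xi_\nu$ is an isomorphism from Lebesgue measure on $[0,1)$ to $\nu$, with inverse $F_\nu\circ\iota$. Define
$$T_{\nu,\theta}u=\xi_\nu\big(F_\nu(\iota u)+\theta\bmod1\big).$$
Properties (i) and (ii) are immediate.

If $\nu_k\to\nu$ weakly, then $\iota_*\nu_k\to\iota_*\nu$ weakly. Thus $q_{\nu_k}\to q_\nu$, and so $\xi_{\nu_k}\to\xi_\nu$, almost everywhere. Now $\gamma_{\nu,\theta}$ is the law of $(\xi_\nu(z),\xi_\nu(z+\theta))$ for uniform $z$. The distance in (iii) is therefore at most $\int d(\xi_{\nu_k},\xi_\nu)\,dz$, which tends to zero. $\Box$

Fix a scheme that is consistent on every reconstruction sequence for every $\gamma_{\nu,\theta}$ with $\nu\in\mathcal M$ and $\theta$ irrational. Only these systems are used in the rest of the section. They are ergodic, so each has a reconstruction sequence.

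### 4.2 Positions

**Definition:** A *position* for $\gamma$ is a triple $p=(\mathbf x,N,V)$, where $\mathbf x$ is a reconstruction sequence for $\gamma$, $N\ge2$, and $V$ is an open ball of probability measures on $X^2$, centered at $\gamma$, that contains $e(x_1^n)$ for all $n\ge N$.

Let $[p]$ be the set of finite words $w$ that begin with $x_1^N$ and satisfy $e(w_1^n)\in V$ for $N\le n\le|w|$. This set is non-empty. Say that $q$ *refines* $p$ if $[q]\subseteq[p]$. Say that $p$ *forces* a property of maps if the estimate produced from every word in $[p]$ has that property.

**Lemma 4** *Let $p$ be a position for $\gamma=(\nu,T)$.*

*(i) If a system $\gamma'$ lies in the ball of $p$, then some position for $\gamma'$ refines $p$.*

*(ii) Let $P_1,P_2,\ldots$ be properties of maps. Suppose that no sequence $(R_k)$, in which $R_k$ fails $P_k$ for every $k$, converges weakly to $T$. Then some position for $\gamma$ refines $p$ and forces one of the $P_k$.*

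**Proof:** Let $\mathbf y$ be a reconstruction sequence for a system $\gamma'$, and let $w$ be a word of length $N\ge2$. For each $m\ge1$, the measure $e(wy_1^m)$ is within
$$\zeta_{\mathbf y}(N)=\sup_{m\ge1}\frac{1+(m-1)W(e(y_1^m),\gamma')}{N+m-1}\tag{8}$$
of a convex combination of $e(w)$ and $\gamma'$. Here the product in the numerator is read as zero when $m=1$. The numerator is $o(m)$, so $\zeta_{\mathbf y}(N)$ decreases to zero.

(i) Let $p=(\mathbf x,N,V)$. By (8) and the convexity of balls, if $N_1$ is large then $\mathbf z=x_1^{N_1}\mathbf y$ satisfies $e(z_1^n)\in V$ for all $n\ge N$. It is a reconstruction sequence for $\gamma'$. Choose a ball $V'\subseteq V$ centered at $\gamma'$, and then $N'\ge N_1$ so large that $(\mathbf z,N',V')$ is a position. This position refines $p$.

(ii) Suppose the conclusion is false. Fix a reconstruction sequence $\mathbf y$ for $\gamma$, and let $\rho_k$ be $2^{-k}$ times the radius of $p$. We construct successively finer positions $p_0=p,p_1,\ldots$ for $\gamma$, where $p_k$ has radius $\rho_k$.

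Given $p_{k-1}=(\mathbf x,N,V)$, choose $N'>N$ so that $\zeta_{\mathbf y}(N')<\rho_k/2$ and $q=(\mathbf x,N',B(\gamma,\rho_k/2))$ is a position. As $q$ refines $p$, some word $w_k\in[q]$ has an estimate $R_k$ that fails $P_k$. By (8),
$$p_k=(w_k\mathbf y,\ |w_k|,\ B(\gamma,\rho_k))$$
is a position, and it refines $p_{k-1}$.

The words $w_k$ increase to an infinite sequence. Between times $|w_k|$ and $|w_{k+1}|$ its empirical measures lie within $\rho_k$ of $\gamma$, so it is a reconstruction sequence for $\gamma$. Consistency gives $R_k\to T$ weakly, a contradiction. $\Box$

### 4.3 Derivation of (U) and (L)

Fix $\mu\in\mathcal M$ and $0<\epsilon<1/2$. The choices below need not be measurable in $\theta$. For this reason we use Lebesgue outer measure, which is continuous along increasing sequences of arbitrary sets.

**Claim 3:** There are $\delta\in(0,1)$ and a set $\Theta_0$ of irrationals, of outer measure greater than $1-\epsilon$, such that for each $\theta\in\Theta_0$ some position $p_0(\theta)$ for $\gamma_{\mu,\theta}$ has radius at least $\delta$ and forces
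$$\mu(R^{-1}A)\le\epsilon\quad\text{for all }A\text{ with }\lambda(A)<\delta.\tag{9}$$

**Proof:** Let $P_k$ be property (9) with $2^{-k}$ in place of $\delta$. Suppose that $R_k$ fails $P_k$ for every $k$, as witnessed by $A_k$. For $K$ large the set $A=\bigcup_{k\ge K}A_k$ has $\mu(A)<\epsilon$, while $\mu(R_k^{-1}A)>\epsilon$ for all $k\ge K$. So $(R_k)$ cannot converge weakly to a $\mu$-preserving map.

Lemma 4(ii) therefore gives, for each irrational $\theta$, a position forcing some $P_{k(\theta)}$. The set of $\theta$ for which both its radius and $2^{-k(\theta)}$ are at least $\delta$ increases to the set of all irrationals as $\delta\downarrow0$. $\Box$

**Claim 4:** Let $\nu\in\mathcal M$, let $\theta$ be irrational, and suppose that the ball of a position $p$ contains $\gamma_{\nu,\theta}$. For each $A\in\mathcal B$ and $\eta>0$, some position for $\gamma_{\nu,\theta}$ refines $p$ and forces
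$$\mu\big((E_\nu\cap T_{\nu,\theta}^{-1}A)\setminus R^{-1}A\big)\le\eta.\tag{10}$$

**Proof:** Since $\mu|_{E_\nu}\ll\nu$, maps converging weakly to $T_{\nu,\theta}$ with respect to $\nu$ eventually satisfy (10). Apply Lemma 4(i), and then Lemma 4(ii) with every $P_k$ equal to (10). $\Box$

By Lemma 3(iii), choose $r(\mu)>0$ so that $W(\nu,\mu)<r(\mu)$ implies $W(\gamma_{\nu,\theta},\gamma_{\mu,\theta})<\delta$ for all $\theta$.

**Proof of (U):** Let $\nu\in\mathcal M$ with $W(\nu,\mu)<r(\mu)$, and let $\lambda(A)<\delta$. For $\theta\in\Theta_0$, Claim 4 gives an estimate satisfying both (9) and (10), with $\eta=\epsilon$. Hence
$$g(\theta):=\mu(E_\nu\cap T_{\nu,\theta}^{-1}A)\le2\epsilon\qquad\text{on }\Theta_0.$$
The function $g$ is Borel, so $\{g>2\epsilon\}$ has measure less than $\epsilon$. By Lemma 3(ii) and Fubini's theorem,
$$\mu(E_\nu)\,\nu(A)=\int g\,d\theta\le3\epsilon.$$
As $\epsilon$ was arbitrary, (U) holds. $\Box$

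**Proof of (L):** Put $t=\epsilon\delta$. For a chain in $\mathcal M$ starting at $\nu_0=\mu$, define
$$B_j=\{0<h_j<t\}\setminus\bigcup_{i<j}\{0<h_i<t\},\qquad A_j(\theta)=T_{\nu_j,-\theta}^{-1}B_j.$$
By Lemma 3(i), $B_j\subseteq E_j\cap T_{\nu_j,\theta}^{-1}A_j(\theta)$ up to a $\lambda$-null set. The sets $B_j$ are disjoint, so Lemma 3(ii) gives
$$\int\sum_j\lambda(A_j(\theta))\,d\theta=\sum_j\nu_j(B_j)\le t.\tag{11}$$

We define the tolerance $r$ by recursion. To each $r$-fine chain $s=(\nu_0,\ldots,\nu_j)$ starting at $\mu$ we also attach a set $\Theta_s$ of outer measure greater than $1-\epsilon$, and positions $p_s(\theta)$ for $\gamma_{\nu_j,\theta}$, $\theta\in\Theta_s$. We require that the ball of $p_s(\theta)$ contain $\gamma_{\nu,\theta}$ whenever $\nu\in\mathcal M$ and $W(\nu,\nu_j)<r(s)$. For $s=(\mu)$, use $\Theta_0$, $p_0(\theta)$ and $r(\mu)$.

Suppose that $s'=(\nu_0,\ldots,\nu_{j+1})$ is an $r$-fine extension of $s$. For $\theta\in\Theta_s$, Claim 4 gives a position $p_{s'}(\theta)$ refining $p_s(\theta)$ and forcing
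$$\mu\big(B_{j+1}\setminus R^{-1}A_{j+1}(\theta)\big)\le\epsilon2^{-j-1}.\tag{12}$$
For sufficiently small $\rho>0$, the set $\Theta_{s'}$ of those $\theta\in\Theta_s$ for which this position has radius at least $\rho$ still has outer measure greater than $1-\epsilon$. Lemma 3(iii) then supplies a suitable $r(s')$. On chains not reached by this recursion, set $r=1$.

Now let $s=(\nu_0,\ldots,\nu_m)$ be $r$-fine. By (11), the set of $\theta$ with $\sum_j\lambda(A_j(\theta))\ge\delta$ has measure at most $\epsilon<1-\epsilon$. Choose $\theta\in\Theta_s$ outside it, and let $R$ be the estimate produced from any word in $[p_s(\theta)]$. The positions along the chain are nested, so $R$ satisfies (9) and all the inequalities (12). Therefore
$$\mu\Big(\bigcup_{j=1}^mB_j\Big)\le\mu\Big(R^{-1}\bigcup_{j=1}^mA_j(\theta)\Big)+\epsilon\le2\epsilon.$$
Also $\mu(B_0)\le t\le\epsilon$. Thus (L) holds with $3\epsilon$ in place of $\epsilon$, and the proof of Theorem 1 is complete. $\Box$

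## 5 Special Families

### 5.1 Unknown Support

**Proof of Corollary 1:** We may assume $m\ne0$. Since $X$ is an increasing union of open sets of finite $m$-measure, there is a probability measure $\lambda=\varphi m$ with $0<\varphi\le b<\infty$. For $\nu$ in the family, let $c_\nu$ be a constant as in the statement. Then $h_\nu\ge c_\nu/b$ almost everywhere on $E_\nu$.

Fix $\mu$ in the family and $0<\epsilon<1$. Choose an open set $O$ with $m(O)<\infty$ and $\mu(O)>1-\epsilon/2$. By the portmanteau theorem, $\nu(O)>1-\epsilon/2$ for all $\nu$ within some distance $\delta_0$ of $\mu$. For such $\nu$ in the family, $Mc_\nu m(O)>1/2$. Hence (L) holds with the constant tolerance $\delta_0$ and $t=1/(2bMm(O))$, all the sets in question being null.

For (U), it is enough to consider such $\nu$ with $\mu(E_\nu)>\epsilon$. Then $m(E_\nu)\ge\epsilon/(Mc_\mu)$, so $c_\nu\le Mc_\mu/\epsilon$. Consequently
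$$\nu(A)\le\epsilon/2+M^2c_\mu\,m(A\cap O)/\epsilon.$$
This is at most $\epsilon$ when $\lambda(A)$ is small, because $m|_O$ is finite and absolutely continuous with respect to $\lambda$. $\Box$

### 5.2 Equivalent Measures

**Proof of Corollary 2:** Here $\mu(E_\nu)=1$. Thus (U) says exactly that $\mu(A_k)\to0$ implies $\nu_k(A_k)\to0$ whenever $\nu_k\to\mu$ in $\mathcal M$.

Assume (L), and suppose that $\nu_k\to\mu$ and $\nu_k(A_k)\to0$. Given $\epsilon$, condition (L) applied to the chains $(\mu,\nu_k)$ gives $t>0$ with $\mu\{h_{\nu_k}<t\}\le\epsilon$ for large $k$. Moreover $\lambda(A_k\cap\{h_{\nu_k}\ge t\})\le\nu_k(A_k)/t\to0$. Hence $\mu(A_k)\to0$.

Conversely, assume the stated equivalence. Then (U) holds. Approximating Borel sets by sets with null boundary, one sees from (U) that weak convergence within $\mathcal M$ implies convergence on every Borel set.

Given $\mu$ and $\epsilon$, choose $t>0$ so that $\nu\in\mathcal M$, $W(\nu,\mu)<t$ and $\nu(A)\le3t$ together imply $\mu(A)\le\epsilon$. Define the disjoint sets $B_j$ as in Section 4.3. Choose $r(\nu_0,\ldots,\nu_j)\le t$ so that $\nu(B_j)\le\nu_j(B_j)+t2^{-j}$ for all $\nu\in\mathcal M$ within this distance of $\nu_j$. The last member $\nu_m$ of an $r$-fine chain starting at $\mu$ then gives $\bigcup_jB_j$ measure at most $3t$. So $\mu(\bigcup_jB_j)\le\epsilon$, which is (L). $\Box$

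### 5.3 Integral Constraints

**Proof of Corollary 3:** If $\Psi(s)/s\to\infty$, the densities are uniformly integrable and (U) holds. Under (a), condition (L) holds with $t=c$. Under (b), the densities are positive almost everywhere and
$$\lambda(A)\le\frac{1}{\inf_{s<t}\Psi(s)}+\frac{\nu(A)}t$$
for all small $t>0$, so Corollary 2 applies. This proves sufficiency.

For necessity we use the following operation. Suppose a density is constant on a set $C$. To *split* it on $C$ is to replace that constant by two values, taken in prescribed proportions and having the same average. Because $\lambda$ is non-atomic, this can be done separately in each cell of a countable partition of $C$ into sets of small diameter. The new measure can therefore be made as close to the old one in $W$ as we please. Note that $\lambda$ belongs to the family.

Suppose that $\Psi(s)\le bs$ for arbitrarily large $s$, where $b\ge2$. Split the density 1 into the value $s$ on a set $A$ of measure $1/(bs)$ and a value in $[1/2,1]$ elsewhere. The resulting measure $\nu$ is in the family, has $E_\nu=X$, and satisfies $\nu(A)=1/b$. Thus (U) fails at $\lambda$.

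Now suppose that both (a) and (b) fail. There are two cases.

In the first, $\Psi(\tau)\le b$ for arbitrarily small $\tau>0$, where $1\le b<\infty$. On a set of measure $1/b$, split the density 1 into equal parts with values $\tau$ and $2-\tau$. The result is in the family and has density $\tau$ on a set of measure $1/(2b)$. Thus (L) fails at $\lambda$.

In the remaining case $\Psi(0)<\infty$, and $\Psi(\tau)<\infty$ for arbitrarily small $\tau>0$. Fix $c\in(0,1]$ with $c\Psi(0)\le1/2$. Let $t>0$ and a tolerance $r$ be given. Choose $0<\tau<\min(t,1/2)$ with $\Psi(\tau)<\infty$, and then $K$ with $c\Psi(\tau)/K\le1/2$. Take disjoint sets $C_1,\ldots,C_K$, each of measure $c/K$. Starting from the density 1, perform two steps for each $i=1,\ldots,K$ in turn:

1. Split the density on $C_i$ into equal parts with values $\tau$ and $2-\tau$. Let $D_i$ be the part with value $\tau$.
2. Split the density on $D_i$ into the values 1 and 0, in proportions $\tau$ and $1-\tau$.

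Every density obtained satisfies
$$\int\Psi(h)\,d\lambda\le c\Psi(0)+c\Psi(\tau)/K\le1.$$
Each step can be made small enough to stay inside the finitely many open balls prescribed by $r$, so the chain can be taken $r$-fine. Its regions of positive density less than $t$ cover $\bigcup_iD_i$, which has measure $c/2$. Since $c$ depends on neither $t$ nor $r$, condition (L) fails at $\lambda$. $\Box$
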